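# A Short Proof of the Existence of Optimal Controls and Multiple States for a Kirchhoff-Type Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wang, Wu, and Zhou on the existence of an optimal control for a Kirchhoff-type obstacle problem with subcritical, subquartic growth. Their hypotheses are shown to suffice for all positive values of the two parameters. The proof places all states in one compact convex set. Iterating a continuous self-map of this set also yields their two solutions of opposite energy, with no appeal to critical point theory. For this second result, the nonlinear potential must be superquadratic at zero and have positive integral at some function satisfying the obstacle constraint, the nonlinear term must be large, and the control term must be small depending on it. Two examples show that the printed multiplicity statement fails without the constraint on that function or without this dependence.

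## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be a smooth bounded domain, and fix $1<q<\min\{4,2^*\}$, where $2^*=2N/(N-2)$ for $N\ge3$ and $2^*=\infty$ otherwise. Write $q'=q/(q-1)$. The space $X=H_0^1(\Omega)$ carries the inner product $(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx$ and the associated norm $\|\cdot\|$. An obstacle $\psi:\Omega\to[0,\infty)$ determines the closed convex set
$$\mathcal K=\{u\in X: u\le\psi\ \text{a.e. in }\Omega\},$$
which contains $0$. The controls form a nonempty bounded closed convex set $\mathcal U\subset L^q(\Omega)$ and act through a map $\tau:\mathcal U\to L^{q'}(\Omega)$.

Given $\lambda,\mu>0$ and $w\in\mathcal U$, let $S(w)$ consist of those $u\in\mathcal K$ for which
$$h(\|u\|)\,(u,v-u)\ge\int_\Omega\big(\lambda f(x,u)-\mu\tau(w)\big)(v-u)\,dx,\qquad\forall v\in\mathcal K.\tag{1}$$
The model Kirchhoff coefficient is $h(t)=a+bt^2$ with $a,b>0$. We study the problem
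$$(\mathcal P)\qquad\text{minimize}\quad J(w,u)=\int_\Omega g(x,u)\,dx+\int_\Omega l(x,w)\,dx\quad\text{over }w\in\mathcal U,\ u\in S(w).$$

For the control of variational inequalities in general, see Barbu [2] and Zhou et al. [3]. Delgado et al. [4] treated a control problem for a Kirchhoff equation. Szulkin [5] developed a critical point theory that applies to variational inequalities, and Alves and Corrêa [6] used it to find a second solution of an obstacle problem. Deng et al. [7] solved a fractional Kirchhoff inequality by penalization and the mountain pass theorem.

Problem $(\mathcal P)$ is due to Wang, Wu, and Zhou [1]. Their main result [1, Theorem 5] gives an optimal control for large $\lambda$ and small $\mu$. They derive it from a multiplicity statement [1, Theorem 3]. The argument checks coercivity and the Palais–Smale condition, applies two theorems of Szulkin that rest on Ekeland's variational principle, and then runs a separate strong convergence argument for minimizing sequences. We know of no other proof of these results.

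Our purpose is to replace this chain by one compactness observation. The states are the fixed points of maps $A_w$, and a single compact convex set is invariant under all these maps and contains all their fixed points. On this set, one solution comes from the Weierstrass theorem and a second from iterating an explicit map. The optimal control is found by extracting a convergent subsequence. We use no Palais–Smale condition, variational principle, deformation lemma, flow, or degree. The hypotheses are listed in Section 2, and the results are as follows.

* Theorem 2 contains [1, Theorem 5] in full. It holds for all $\lambda,\mu>0$ and does not need the hypotheses $(f_3)$ and $(f_4)$ of [1].
* Theorem 1 is [1, Theorem 3] with two corrections. The function used to make the energy negative must belong to $\mathcal K$, and the bound on $\mu$ must be allowed to depend on $\lambda$. The proof in [1] tacitly uses both, at its formulas (40) and (51). Examples 1 and 2 show that the statement is false if either correction is omitted.

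Several ingredients are classical. The fixed point form of a variational inequality is standard [8, 9], and the direction $A_wu-u$ comes from the gradient projection method [10]. Passing to a compact convex hull is the usual first step in proving Schauder's theorem. Mountain pass theorems on convex or invariant sets are given by Chang [11], Struwe [12], and Sun and Hu [13], so we claim no novelty for the conclusion of Lemma 1. The use of connectedness to locate a saddle goes back to Courant [14]; Barutello and Terracini [15] combine it with the gradient flow of a $C^2$ functional. Our last limiting step is of the kind used for descent algorithms by Zangwill [16]. The contribution here is the reduction of both theorems to one compact set, together with the step length (6), which makes the mountain pass argument a few lines long.

Section 2 lists the hypotheses and the textbook facts that we use. Section 3 treats the inequality (1), and Section 4 treats the control problem.

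## 2. Preliminaries

The following conditions are in force throughout. A Carathéodory function is one that is measurable in $x$ and continuous in $t$.

* $(h)$ The function $h$ is continuous on $[0,\infty)$, $h\ge a>0$, and $h(t)/t^2\to b>0$ as $t\to\infty$.
* $(f_1)$ The function $f:\Omega\times\mathbb R\to\mathbb R$ is Carathéodory.
* $(f_2)$ $|f(x,t)|\le\alpha(x)+\beta(x)|t|^{q-1}$ with $\alpha,\beta\in L^\infty(\Omega)$.
* $(\tau_1)$ The set $\tau(\mathcal U)$ is bounded in $L^{q'}(\Omega)$.

Put $F(x,t)=\int_0^tf(x,s)\,ds$. The multiplicity theorem also uses the next two conditions.

* $(f_3)$ For some $\gamma>\max\{2,q\}$ and $\chi\in L^\infty(\Omega)$, we have $\limsup_{t\to0}F(x,t)/|t|^\gamma\le\chi(x)$ uniformly for a.e. $x$.
* $(f_4')$ There is $e\in\mathcal K$ with $\int_\Omega F(x,e)\,dx>0$.

The control theorem uses the following ones instead.

* $(\tau_2)$ The map $\tau$ is weakly continuous: $w_n\rightharpoonup w$ in $\mathcal U$ implies $\tau(w_n)\rightharpoonup\tau(w)$.
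* $(J)$ The functions $g$ and $l$ are Carathéodory, and $l$ is convex in $t$. Moreover, $|g(x,t)|\le k(x)+c|t|^r$ and $|l(x,t)|\le k(x)+c|t|^q$ for some $k\in L^1(\Omega)$, $c>0$, and $1<r<2^*$.

Condition $(J)$ is weaker than the assumptions on the cost in [1, Theorem 5], where $k$ is constant and $l$ is of class $C^1$. The convexity of $\psi$ assumed in [1] is not needed.

**Remark 1.** In place of $(f_4')$, the paper [1] assumes

* $(f_4)$ There are constants $u_0,\eta_0>0$ and a ball $B\subset\Omega$ with $F(x,u_0)>\eta_0$ a.e. in $B$.

It then constructs a cutoff $e$ of the constant $u_0$ with $\int_\Omega F(x,e)\,dx>0$ and treats $e$ as an element of $\mathcal K$. Whenever that step is legitimate, $(f_4')$ holds. In particular, $(f_4)$ implies $(f_4')$ if $\psi\ge u_0$ on some ball $B'\subset B$. Indeed, the functions $e_n=u_0\min\{1,n\operatorname{dist}(\cdot,\mathbb R^N\setminus B')\}$ then lie in $\mathcal K$, and $\int_\Omega F(x,e_n)\,dx\to\int_{B'}F(x,u_0)\,dx>0$ by dominated convergence.

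We use four standard facts; see [8, 17, 18].

**(A)** The metric projection $P:X\to\mathcal K$ is nonexpansive. The point $Pz$ is the only point of $\mathcal K$ such that $(z-Pz,v-Pz)\le0$ for all $v\in\mathcal K$.

**(B)** The embedding $X\subset L^p(\Omega)$ is compact for $1\le p<2^*$. Hence the adjoint operator $E:L^{q'}(\Omega)\to X$, defined by $(E\xi,v)=\int_\Omega\xi v\,dx$, is compact. In particular, it turns weak convergence of sequences into strong convergence.

**(C)** Let $1\le p,s<\infty$, and let $j$ be a Carathéodory function with $|j(x,t)|\le j_0(x)+c|t|^{p/s}$, where $j_0\in L^s(\Omega)$. Then $u\mapsto j(\cdot,u)$ is continuous from $L^p(\Omega)$ to $L^s(\Omega)$.

**(D)** In a Banach space, the closed convex hull of a relatively compact set is compact, and continuous convex functionals are weakly lower semicontinuous. In a reflexive space, bounded closed convex sets are weakly sequentially compact.

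The energy associated with (1) is
$$I_w(u)=\Phi(u)-\lambda\int_\Omega F(x,u)\,dx+\mu\int_\Omega\tau(w)u\,dx,\qquad\Phi(u)=\int_0^{\|u\|}s\,h(s)\,ds.$$
An integration by parts shows that on $\mathcal K$ it equals the functional $I_{\lambda,\mu}$ of [1]. Set
$$\xi_w(u)=\frac{\lambda f(\cdot,u)-\mu\tau(w)}{h(\|u\|)}\in L^{q'}(\Omega),\qquad A_wu=PE\xi_w(u).\tag{2}$$
By (A)–(C), the map $A_w:X\to\mathcal K$ is continuous. Since $\Phi(u)=\frac12\int_0^{\|u\|^2}h(\sqrt s)\,ds$, we also have $I_w\in C^1(X)$, with
$$\langle I_w'(u),v\rangle=h(\|u\|)\,\big(u-E\xi_w(u),v\big).\tag{3}$$

## 3. Existence of Two Solutions of the Variational Inequality

**Proposition 1.** *Let $\lambda,\mu>0$.*

*(i) For each $w\in\mathcal U$, the set $S(w)$ is the set of fixed points of $A_w$, and*
$$\langle I_w'(u),A_wu-u\rangle\le-a\|A_wu-u\|^2,\qquad\forall u\in\mathcal K.\tag{4}$$

*(ii) For each $e\in\mathcal K$, there is a compact convex set $C\subset\mathcal K$ containing $0$ and $e$ such that $A_w(C)\subset C$ and $S(w)\subset C$ for all $w\in\mathcal U$.*

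*Proof.* (i) Let $u\in\mathcal K$ and $z=E\xi_w(u)$. Dividing (1) by $h(\|u\|)$ gives $(z-u,v-u)\le0$ for all $v\in\mathcal K$. By (A), this means that $u=Pz$. Also by (A),
$$(u-z,Pz-u)=-\|Pz-u\|^2+(z-Pz,u-Pz)\le-\|Pz-u\|^2.$$
Together with (3), this gives (4).

(ii) By $(f_2)$ and $(\tau_1)$, there is a constant $c$, independent of $w$ and $u$, such that
$$\|\xi_w(u)\|_{L^{q'}}\le\sigma(\|u\|),\qquad\text{where }\sigma(t)=c\,\frac{1+t^{q-1}}{h(t)}.$$
The function $\sigma$ is continuous on $[0,\infty)$, and $\sigma(t)/t\to0$ as $t\to\infty$ because $q<4$. Since $P0=0$, we can therefore choose $R>\|e\|$ so that
$$\|A_wu\|\le\|E\|\,\sigma(\|u\|)\le\tfrac12(\|u\|+R)\qquad\text{for all }w,u.\tag{5}$$
Let $\mathcal K_R=\{u\in\mathcal K:\|u\|\le R\}$. By (5), each $A_w$ maps $\mathcal K_R$ into itself and has all its fixed points there.

The set $M=\bigcup_{w\in\mathcal U}A_w(\mathcal K_R)$ is the image under $PE$ of a bounded subset of $L^{q'}(\Omega)$, so it is relatively compact. Let $C$ be the closed convex hull of $M\cup\{0,e\}$. Then $C$ is compact by (D), and $C\subset\mathcal K_R$. Both $A_w(C)$ and $S(w)$ lie in $M\subset C$. ∎

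**Lemma 1.** *Let $C\subset X$ be nonempty, compact, and convex, and let $I\in C^1(X)$. Let $A:C\to C$ be a continuous map such that $\langle I'(u),Au-u\rangle<0$ whenever $Au\ne u$.*

*(i) Every minimizer of $I$ on $C$ is a fixed point of $A$. In particular, $A$ has a fixed point.*

*(ii) Suppose that $0,e\in C$, $I(0)\le0$, and $I(e)\le0$. Suppose also that $I\ge d>0$ on $\{u\in C:\|u\|=\rho\}$, where $0<\rho<\|e\|$. Then $A$ has a fixed point $v$ with $I(v)\ge d$.*

*Proof.* The function
$$D(u,t)=\frac{d}{dt}I\big(u+t(Au-u)\big)=\big\langle I'(u+t(Au-u)),Au-u\big\rangle$$
is continuous on $C\times[0,1]$. By hypothesis, $D(u,0)\ge0$ implies $Au=u$. A minimizer satisfies $D(u,0)\ge0$ because $C$ is convex. This proves (i).

For (ii), give $C\times[0,1]$ the metric $\|u-u'\|+|t-t'|$, and consider its closed subset
$$Z=\{(u,t):D(u,t)\ge0\}\cup\{(0,0),(e,0)\}.$$
Define
$$\theta(u)=\min\{1,\operatorname{dist}((u,0),Z)\},\qquad Tu=u+\theta(u)(Au-u).\tag{6}$$
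The map $T:C\to C$ is continuous and fixes $0$ and $e$. If $0\le t<\theta(u)$, then $(u,t)\notin Z$, so $D(u,t)<0$. Hence
$$I(Tu)\le I(u),\quad\text{with equality only if }\theta(u)=0.\tag{7}$$

The sets $C_n=T^n(C)$ are compact, connected, and decreasing. Each contains $0$ and $e$, and so meets the sphere $\|u\|=\rho$. The numbers $m_n=\max_{C_n}I$ therefore decrease to a limit $m\ge d$. Choose $u_n\in C_n$ with $I(Tu_n)=m_{n+1}$. Then
$$m_{n+1}=I(Tu_n)\le I(u_n)\le m_n.$$
A subsequence of $(u_n)$ converges to some $v\in C$, and $I(Tv)=I(v)=m$. By (7), $\theta(v)=0$, that is, $(v,0)\in Z$. Since $I(v)>0$, the point $v$ is neither $0$ nor $e$. Thus $D(v,0)\ge0$, and $Av=v$. ∎

**Theorem 1.** *Assume $(h)$, $(f_1)$–$(f_3)$, $(f_4')$, and $(\tau_1)$. There exist $\lambda_*>0$ and, for each $\lambda>\lambda_*$, a number $\mu_*(\lambda)\in(0,1)$ with the following property. If $0<\mu<\mu_*(\lambda)$, then for every $w\in\mathcal U$ the inequality (1) has solutions $u$ and $v$ with*
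$$I_w(u)<0<I_w(v).$$

*Proof.* We estimate the energy near the origin essentially as in [1]. Fix $p$ with $\max\{2,q\}<p<\min\{\gamma,2^*\}$. Using $(f_3)$ for small $|t|$ and $(f_2)$ for the remaining $t$, we get $F(x,t)\le c|t|^p$ for all $t$ and a.e. $x$. Hence there are $c_1,c_2>0$ such that
$$\int_\Omega F(x,u)\,dx\le c_1\|u\|^p,\qquad\Big|\int_\Omega\tau(w)u\,dx\Big|\le c_2\|u\|\qquad(u\in X,\ w\in\mathcal U).$$
Take $e$ from $(f_4')$, note that $e\neq0$, and set
$$\lambda_*=\frac{\Phi(e)+c_2\|e\|}{\int_\Omega F(x,e)\,dx}.$$
For $\lambda>\lambda_*$, choose $\rho\in(0,\|e\|)$ with $\lambda c_1\rho^{p-2}\le a/4$, and put $\mu_*(\lambda)=\min\{1/2,\ a\rho/(8c_2)\}$. If $0<\mu<\mu_*(\lambda)$, then $I_w(e)<0=I_w(0)$, and
$$I_w(u)\ge\frac a2\rho^2-\lambda c_1\rho^p-\mu c_2\rho\ge\frac a8\rho^2\qquad\text{for }\|u\|=\rho.$$
By Proposition 1, Lemma 1 applies to $I_w$ and $A_w$. Part (i) gives $u\in S(w)$ with $I_w(u)\le I_w(e)<0$. Part (ii) gives $v\in S(w)$ with $I_w(v)\ge a\rho^2/8$. ∎

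The rest of this section justifies the two corrections and is not used later. In both examples,
$$q=2,\qquad h(t)=1+t^2,\qquad\psi\equiv1,\qquad\mathcal U=\{0\},$$
and every hypothesis of [1, Theorem 3] holds, with $\gamma=3$. We write $t^\pm=\max\{\pm t,0\}$.

**Example 1** (condition $(f_4)$ cannot replace $(f_4')$). Let $\tau(0)=0$ and $f(x,t)=(\min\{(t-1)^+,1\})^2$. Then $(f_4)$ holds with $u_0=2$. However, $f(\cdot,u)=0$ for every $u\in\mathcal K$. Taking $v=0$ in (1) shows that $u=0$ is the only solution, whatever $\lambda$ and $\mu$ may be.

More generally, if $\tau(w)=0$, any $u\in\mathcal K$ with $I_w(u)<0$ satisfies $\int_\Omega F(x,u)\,dx>0$. In that case, $(f_4')$ is necessary for the conclusion of Theorem 1.

**Example 2** (the bound $\mu_*$ must depend on $\lambda$). Let $\tau(0)\equiv-1$ and $f(x,t)=(\min\{t^+,1\})^2$. Then $(f_4)$ holds with $u_0=1$, and $(f_4')$ holds by Remark 1. Fix any $\mu>0$. We claim that for all large $\lambda$, no solution has positive energy.

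Let $u$ be a solution with positive energy, and put $s=\|u\|^2$. The choice $v=u^+$ in (1) gives $-(1+s)\|u^-\|^2\ge0$, so $0\le u\le1$. The choice $v=0$ and the positivity of the energy give, respectively, the two inequalities
$$s+s^2\le\lambda\int_\Omega u^3\,dx+\mu\int_\Omega u\,dx<3\Big(\frac s2+\frac{s^2}4\Big).$$
It follows that $s<2$ and $\lambda\int_\Omega u^3\,dx<6$.

Choose a nonzero $z\in C_c^\infty(\Omega)$, independent of $\lambda$, with $0\le z\le1$ and $3|\Delta z|\le\mu$. Put $y=(z-u)^+$. Testing (1) with $v=u+y=\max\{u,z\}\in\mathcal K$ gives
$$(1+s)(u,y)\ge\mu\int_\Omega y\,dx\ge-(1+s)\int_\Omega y\,\Delta z\,dx=(1+s)(z,y).$$
Hence $\|y\|^2=(z-u,y)\le0$, so $u\ge z$. Therefore $\lambda<6/\int_\Omega z^3\,dx$, which proves the claim.

## 4. Existence of an Optimal Control

This section uses only Proposition 1 and part (i) of Lemma 1.

**Theorem 2.** *Assume $(h)$, $(f_1)$, $(f_2)$, $(\tau_1)$, $(\tau_2)$, and $(J)$. Then, for all $\lambda,\mu>0$, each set $S(w)$ is nonempty and problem $(\mathcal P)$ has a solution.*

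*Proof.* Let $C$ be the compact set given by Proposition 1 with $e=0$. By (4) and Lemma 1(i), a minimizer of $I_w$ on $C$ belongs to $S(w)$. Thus $\emptyset\ne S(w)\subset C$ for every $w\in\mathcal U$.

Let $(w_n,u_n)$ be a minimizing sequence for $(\mathcal P)$. Along a subsequence, $w_n\rightharpoonup\bar w\in\mathcal U$ by (D), and $u_n\to\bar u$ strongly in $X$ because $C$ is compact. By (C) and $(\tau_2)$, we have $\xi_{w_n}(u_n)\rightharpoonup\xi_{\bar w}(\bar u)$ in $L^{q'}(\Omega)$. Then (A) and (B) give
$$\bar u=\lim u_n=\lim PE\xi_{w_n}(u_n)=PE\xi_{\bar w}(\bar u),$$
so $\bar u\in S(\bar w)$.

By (B) and (C), the functional $u\mapsto\int_\Omega g(x,u)\,dx$ is continuous on $X$. The functional $w\mapsto\int_\Omega l(x,w)\,dx$ is continuous and convex on $L^q(\Omega)$, hence weakly lower semicontinuous. Consequently, $J(\bar w,\bar u)\le\liminf J(w_n,u_n)$, and $(\bar w,\bar u)$ is optimal. ∎

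The tracking costs considered in [1, Theorem 6] need no separate argument.

**Corollary 1.** *Assume $(h)$, $(f_1)$, $(f_2)$, $(\tau_1)$, and $(\tau_2)$. Let $1<r<2^*$, $u_d\in L^r(\Omega)$, $w_d\in L^q(\Omega)$, $\kappa_1\in\mathbb R$, and $\kappa_2\ge0$. Then, for all $\lambda,\mu>0$, problem $(\mathcal P)$ has a solution for the cost*
$$J(w,u)=\kappa_1\|u-u_d\|_{L^r}^r+\kappa_2\|w-w_d\|_{L^q}^q.$$

*Proof.* The integrands $\kappa_1|t-u_d(x)|^r$ and $\kappa_2|t-w_d(x)|^q$ satisfy $(J)$. ∎

## References

[1] C. Wang, P. Wu, and Y. Zhou, "An optimal control problem governed by a Kirchhoff-type variational inequality," *Journal of Applied Mathematics*, vol. 2020, Article ID 2831242, 8 pages, 2020.

[2] V. Barbu, *Optimal Control of Variational Inequalities*, Pitman, Boston, 1984.

[3] Y. Y. Zhou, X. Q. Yang, and K. L. Teo, "The existence results for optimal control problems governed by a variational inequality," *Journal of Mathematical Analysis and Applications*, vol. 321, no. 2, pp. 595–608, 2006.

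[4] M. Delgado, G. M. Figueiredo, I. Gayte, and C. Morales-Rodrigo, "An optimal control problem for a Kirchhoff-type equation," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 23, no. 3, pp. 773–790, 2017.

[5] A. Szulkin, "Minimax principles for lower semicontinuous functions and applications to nonlinear boundary value problems," *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, vol. 3, no. 2, pp. 77–109, 1986.

[6] C. O. Alves and F. J. S. A. Corrêa, "Multiplicity of positive solutions for an obstacle problem in $\mathbb R$," arXiv:1304.5077, 2013.

[7] S. Deng, W. Luo, C. E. Torres Ledesma, and G. W. Alama Quiroz, "Existence of solutions for a class of fractional Kirchhoff variational inequality," *Zeitschrift für Analysis und ihre Anwendungen*, vol. 43, pp. 149–168, 2024.

[8] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

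[9] P. Quittner, "Solvability and multiplicity results for variational inequalities," *Commentationes Mathematicae Universitatis Carolinae*, vol. 30, no. 2, pp. 281–302, 1989.

[10] A. A. Goldstein, "Convex programming in Hilbert space," *Bulletin of the American Mathematical Society*, vol. 70, pp. 709–710, 1964.

[11] K.-C. Chang, "On the mountain pass lemma," in *Equadiff 6*, pp. 203–208, J. E. Purkyně University, Brno, 1986.

[12] M. Struwe, *Variational Methods*, Springer, Berlin, 1990.

[13] J. Sun and S. Hu, "Flow-invariant sets and critical point theory," *Discrete and Continuous Dynamical Systems*, vol. 9, no. 2, pp. 483–496, 2003.

[14] R. Courant, *Dirichlet's Principle, Conformal Mapping, and Minimal Surfaces*, Interscience, New York, 1950.

[15] V. Barutello and S. Terracini, "A bisection algorithm for the numerical Mountain Pass," arXiv:math/0410284, 2004.

[16] W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, 1969.

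[17] J. B. Conway, *A Course in Functional Analysis*, 2nd edition, Springer, New York, 1990.

[18] M. A. Krasnosel'skii, *Topological Methods in the Theory of Nonlinear Integral Equations*, Pergamon Press, Oxford, 1964.
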